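# Sharp Weight Growth Conditions for Neural Network Estimates of Conditional Means under Strong Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

We study least squares over networks with one hidden layer, a bounded monotone activation function, $q_n\to\infty$ neurons, and output weights of total size at most $\Delta_n\to\infty$. The data are stationary and strongly mixing, the input dimension is fixed, and the response has finite variance. No upper bound on $q_n$ is imposed.

We give a sufficient and a necessary condition on $\Delta_n$ for $L^2$-consistency under an arbitrary mixing rate. For the rate $k^{-a}$ and $\Delta_n=n^\gamma$, consistency holds for all such processes exactly when $\gamma<a/(2a+2)$. For geometric rates, it holds for all such processes, all widths and all minimizers exactly when $\Delta_n=o(\sqrt n/\log n)$. If $\Delta_n=O(\sqrt n)$, convergence in measure needs no mixing rate at all.

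## Introduction

Feed-forward artificial neural networks (ANN) are a standard nonparametric tool for estimating conditional means, volatilities and Value-at-Risk. White [1990] proved consistency of the least squares network for bounded mixing processes. Diagne [2002, Theorem 1.4.2.1] extended this to unbounded ones (see also Franke and Diagne [2006]). That theorem requires:

- geometrically decreasing mixing coefficients;
- absolutely continuous distributions with stretched exponential tails;
- output weights of size $\Delta_n=o(n^{1/4})$;
- slow growth of the number $q_n$ of neurons.

For independent data, Lugosi and Zeger [1995] proved universal consistency when $q_n\Delta_n^4\log(q_n\Delta_n)=o(n)$. Bounds that do not involve the width go back to work such as Bartlett [1998]. For smooth losses, Srebro, Sridharan and Tewari [2010] obtain remainders of order $\Delta_n^2/n$ up to logarithms.

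For dependent data, Modha and Masry [1996] treat geometric strong mixing. Steinwart, Hush and Scovel [2009] treat support vector machines under polynomial strong mixing, and Lovas and Tukora [2026] treat median-of-means estimates. Kurisu, Fukami and Koike [2025], Brown [2024] and Kohler, Krzyżak and Molinero Römer [2026] obtain rates for deep networks under absolute regularity, a stronger mixing condition, together with smoothness and light tails. Ergodicity alone admits no consistent estimate (Nobel [1999]). To our knowledge, none of this work determines the admissible growth of the weights.

We remove all four restrictions, keeping the same estimate and assuming only finite variance. Theorem 2.3 shows that $L^2$-consistency holds if, for some $\delta>0$,

$$\Delta_n^2=O(n^{1-\delta})\quad\text{and}\quad\Delta_n^2\,\alpha\big(\lceil n^{1-\delta}/\Delta_n^2\rceil\big)\to0 .$$

Theorem 3.3 shows that the second condition with $\delta=0$ is necessary for consistency over all processes with a given bound on the mixing coefficients. For geometric rates we close the remaining gap. This gives the following exact conditions.

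| Bound on $\alpha(k)$ | Necessary and sufficient condition |
|---|---|
| $a_0e^{-ck}$ | $\Delta_n=o(\sqrt n/\log n)$ |
| $a_0k^{-a}$, with $\Delta_n=bn^\gamma$ | $\gamma<a/(2a+2)$ |
| $a_0(\log(k+1))^{-a}$ | $\Delta_n^2=o((\log n)^a)$ |

In the last two rows, necessity holds for every $q_n\to\infty$ and every choice of minimizer. In the first row, it holds for sufficiently wide networks and a suitable minimizer.

The main difficulty is that a network can take values of size $\Delta_n$ on a small, data-dependent set which the sample misses. The classical coupling argument bounds the measure of such a set by $\alpha(g)$ times a power of $n$ that depends on the dimension. Theorem 4.4(c) replaces this power by an absolute constant.

Section 1 recalls the estimate and the earlier theorem. Section 2 derives consistency and Section 3 proves necessity. The auxiliary results are collected in Section 4.

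## Frequently Used Notation

| Symbol | Meaning |
|---|---|
| $X_t=(S_t,Z_{t-1})$ | response in $\mathbb R$ and explanatory variable in $\mathbb R^r$ |
| $P$, $\mu$ | laws of $X_t$ and $Z_t$ |
| $P_n$ | empirical law of $X_1,\dots,X_n$ |
| $Pf$ | $\int f\,dP$ |
| $\tilde z$ | $(1,z)\in\mathbb R^{r+1}$ |
| $\Vert U-V\Vert$ | $\sup_A\lvert U(A)-V(A)\rvert$, for probability measures |

## 1 ANN Estimates of Conditional Expectations

### 1.1 Definition: The Least Squares Estimate

The dependence between two σ-fields is measured by

$$\alpha(\mathcal G,\mathcal H)=\sup_{A\in\mathcal G,\,B\in\mathcal H}|\Pr(A\cap B)-\Pr(A)\Pr(B)|.$$

Throughout, $(X_t)_{t\in\mathbb Z}$ is strictly stationary and strongly mixing, that is,

$$\alpha(k):=\alpha\big(\sigma(X_t,t\le0),\sigma(X_t,t\ge k)\big)\to0.$$

Such a process is ergodic. The target is $m(z)=E(S_t\mid Z_{t-1}=z)$.

As in Diagne [2002, 1.3.1.1], activation functions are bounded and monotone. We take $\Psi$ nondecreasing and nonconstant with $|\Psi|\le1$. The set $ANN(\Psi,q,\Delta)$ consists of the functions

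$$\theta(z)=\beta_0+\sum_{j=1}^q\beta_j\Psi(\gamma_j\cdot\tilde z),\qquad\sum_{j=0}^q|\beta_j|\le\Delta,\qquad\sum_{j,i}|\gamma_{ji}|\le q\Delta .$$

Let $q_n,\Delta_n\to\infty$, let $\rho(u)=u^2$, and put

$$Q_n(\theta)=\frac1n\sum_{t=1}^n\rho\big(S_t-\theta(Z_{t-1})\big).$$

A *least squares estimate* is any $\hat\theta_n\in ANN(\Psi,q_n,\Delta_n)$, with measurable weights, that minimizes $Q_n$ over this set up to an error $o_P(1)$.

### 1.2 Theorem: Diagne's Consistency Result

*Let $\alpha(k)$ decrease geometrically. Let $S_t$ and $Z_t$ be absolutely continuous with stretched exponential tails, the tail exponent of $S_t$ being $b>0$. Let $\Psi$ be Lipschitz, and let $m$ lie in the $L^2(\mu)$-closure of the networks. If*

$$\Delta_n=o(n^{1/4}),\qquad q_n\Delta_n^2\log n=o\big(\min(\sqrt n,\Delta_n^{2+b})\big),$$

*then the minimizers of $Q_n$ satisfy $\int(\hat\theta_n-m)^2d\mu\to0$ in probability.*

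We do not use this result. It is contained in Theorem 2.3 below.

## 2 Consistency of the ANN Estimates for Arbitrary Mixing Rates

We first prove convergence in measure. We then show that the large values of $\hat\theta_n$ contribute little to the $L^2$ error.

### 2.1 Convergence in Measure

Assume $ES_t^2<\infty$ and, for some $\delta>0$,

$$\Delta_n=O\big(n^{(r+1)/(2r)-\delta}\big).\tag{2.1}$$

Fix $\kappa\in(2r/(r+1),2)$ so close to the left endpoint that $\Delta_n^\kappa=O(n^{1-\delta'})$ for some $\delta'>0$. Put $Q^*=E\rho(S_1-m(Z_0))$.

**Upper bound for the empirical risk.** For bounded nonconstant $\Psi$, the networks are dense in $L^p(\mu)$ for every finite measure $\mu$ and $1\le p<\infty$ (Hornik [1991], Theorem 1). Each fixed network eventually belongs to $ANN(\Psi,q_n,\Delta_n)$. The ergodic theorem therefore gives

$$Q_n(\hat\theta_n)\le Q^*+o_P(1).\tag{2.2}$$

**Truncated loss.** Fix $M\ge1$. Let $\rho_M=\min(\rho,M)$, which has a finite Lipschitz constant $L_M$, and put $\varphi_\theta(s,z)=\rho_M(s-\theta(z))$.

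Fix $\lambda>0$ and take the partition and the brackets $(f^-,f^+)$ of Lemma 4.5 with $\Delta=\Delta_n$. Divide $[-n,n]$ into $\lceil2n/\lambda\rceil$ equal intervals, and let $I(s)$ be the one containing $s$. For each bracket define

$$h(s,z)=\inf\{\rho_M(s'-y):s'\in I(s),\ f^-(z)\le y\le f^+(z)\}\quad\text{if }|s|\le n,$$

and $h(s,z)=0$ otherwise. If the bracket belongs to $\theta$, then $h\le\varphi_\theta$ and

$$P(\varphi_\theta-h)\le2\lambda L_M+M\big(n^{-3}+\Pr(|S_1|>n)\big).$$

The functions $h/M$ take values in $[0,1]$ and are constant on the cells of one partition of polynomial size. The logarithm of their number is $O(n^{1-\delta'}\log n)$. Applying Theorem 4.4(a) and then letting $\lambda\to0$, we get

$$P\varphi_{\hat\theta_n}\le P_n\varphi_{\hat\theta_n}+o_P(1).\tag{2.3}$$

**Identification.** Put $R(z,y)=E(\rho(S_1-y)\mid Z_0=z)$, and define $R_M$ in the same way from $\rho_M$. For $\varepsilon>0$ let

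$$a_M(z)=\inf_yR_M(z,y),\qquad b_M(z)=\inf_{|y-m(z)|\ge\varepsilon}R_M(z,y).$$

For almost every $z$, the function $R(z,\cdot)$ is finite and convex with unique minimizer $m(z)$. By Dini's theorem, $R_M(z,\cdot)$ increases to it locally uniformly. Also $R_M(z,y)\to M$ as $|y|\to\infty$. Hence

$$a_M(z)\uparrow R(z,m(z)),\qquad b_M(z)\uparrow\inf_{|y-m(z)|\ge\varepsilon}R(z,y)>R(z,m(z)).$$

In particular $e_M:=Q^*-\int a_M\,d\mu\to0$. Every $\theta$ satisfies

$$P\varphi_\theta\ge Q^*-e_M+\int_{\{|\theta-m|\ge\varepsilon\}}(b_M-a_M)\,d\mu.\tag{2.4}$$

Since $P_n\varphi_\theta\le Q_n(\theta)$, relations (2.2)–(2.4) give, for every $c>0$,

$$\mu(|\hat\theta_n-m|\ge\varepsilon)\le\mu(b_M-a_M<c)+e_M/c+o_P(1).$$

Letting $M\to\infty$ and then $c\to0$, we obtain

$$\mu(|\hat\theta_n-m|\ge\varepsilon)\to0\quad\text{in probability, for every }\varepsilon>0.\tag{2.5}$$

### 2.2 Convergence in $L^2(\mu)$

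Now assume one of the following two conditions:

$$\Delta_n^2=O(n^{1-\delta})\ \text{ and }\ \Delta_n^2\,\alpha\big(\lceil n^{1-\delta}/\Delta_n^2\rceil\big)\to0\ \text{ for some }\delta>0;\tag{2.6}$$

$$\alpha(k)\le a_0e^{-ck}\ \text{ for some }a_0,c>0,\ \text{ and }\ \Delta_n=o(\sqrt n/\log n).\tag{2.7}$$

Each gives $\Delta_n=O(\sqrt n)$, so Section 2.1 applies.

**Large values on the sample.** By (2.2)–(2.4),

$$P_n\big((s-\hat\theta_n(z))^2-M\big)^+=Q_n(\hat\theta_n)-P_n\varphi_{\hat\theta_n}\le e_M+o_P(1).$$

Put $b=4\sqrt M$. Distinguishing whether or not $|s|\ge|y|/2$ shows that

$$y^21_{\{|y|>b\}}\le4s^21_{\{|s|>b/2\}}+8\big((s-y)^2-M\big)^+.$$

Let $e_M'=8e_M+4E\big(S_1^21_{\{|S_1|>b/2\}}\big)+1/M$, which tends to $0$ as $M\to\infty$. For fixed $M$, the event

$$\Omega_n=\big\{P_n\big(\hat\theta_n^21_{\{|\hat\theta_n|>b\}}\big)\le e_M'\big\}$$

then has probability tending to one.

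**Transfer to $\mu$.** Let $\lambda$ run through the numbers $b,2b,4b,\dots$ not exceeding $\Delta_n$. Let $\mathcal A_\lambda$ consist of the empty set and the sets $\{f^->\lambda\}\cup\{f^+<-\lambda\}$, where $(f^-,f^+)$ is a bracket of Lemma 4.5 at scale $\lambda$. Then $\log|\mathcal A_\lambda|=O((\Delta_n/\lambda)^\kappa\log n)$.

The bracket of $\hat\theta_n$ yields a set $A\in\mathcal A_\lambda$ with

$$P_n(A)\le P_n(|\hat\theta_n|>\lambda),\qquad\mu(|\hat\theta_n|>2\lambda)\le\mu(A)+n^{-3}.$$

On $\Omega_n$, let $A_\lambda$ be the first member of $\mathcal A_\lambda$ with these two properties. Outside $\Omega_n$, let $A_\lambda=\emptyset$. Since $|\hat\theta_n|\le\Delta_n$, summing geometric series gives

$$\sum_\lambda\lambda^2P_n(A_\lambda)\le\tfrac43e_M',\qquad1_{\Omega_n}\int_{\{|\hat\theta_n|>2b\}}\hat\theta_n^2\,d\mu\le16\sum_\lambda\lambda^2\big(\mu(A_\lambda)+n^{-3}\big).\tag{2.8}$$

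Because $\kappa<2$, we also have $\sum_\lambda\lambda^2(\Delta_n/\lambda)^\kappa=O(\Delta_n^2)$.

Under (2.6), take $g=\lceil n^{1-\delta}/\Delta_n^2\rceil$. Then $\alpha(g)\to0$ and $g\Delta_n^2=O(n^{1-\delta})$. Theorem 4.4(c), with $\delta/2$ in place of $\delta$, gives

$$E\sum_\lambda\lambda^2\mu(A_\lambda)\le64\cdot\tfrac43e_M'+O\big(\Delta_n^2\alpha(g)+n^{-\delta/2}\log n\big).$$

Under (2.7), take $g=\lceil C\log n\rceil$ with $C$ large. Theorem 4.4(b) gives

$$E\sum_\lambda\lambda^2\mu(A_\lambda)\le4\cdot\tfrac43e_M'+O\big(\Delta_n^2n^{-1}\log^2n\big).$$

In both cases the remainder tends to $0$. By (2.8),

$$\lim_{M\to\infty}\limsup_{n\to\infty}E\Big(1_{\Omega_n}\int_{\{|\hat\theta_n|>2b\}}\hat\theta_n^2\,d\mu\Big)=0.$$

Let $T$ denote clipping to $[-2b,2b]$. In the norm of $L^2(\mu)$,

$$\|\hat\theta_n-m\|_2\le\|T\hat\theta_n-Tm\|_2+\|\hat\theta_n1_{\{|\hat\theta_n|>2b\}}\|_2+\|m1_{\{|m|>2b\}}\|_2.$$

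For fixed $M$, the first term tends to $0$ in probability by (2.5). The other two become negligible as $M\to\infty$. We have proved the following result.

### 2.3 Theorem: Consistency under Strong Mixing

*Let $(S_t,Z_{t-1})$ be strictly stationary and strongly mixing with $ES_t^2<\infty$. Let $\Psi$ be nondecreasing and nonconstant with $|\Psi|\le1$. Let $q_n,\Delta_n\to\infty$, and let $\hat\theta_n$ be any least squares estimate.*

*(a) If (2.1) holds, then $\mu(|\hat\theta_n-m|\ge\varepsilon)\to0$ in probability for every $\varepsilon>0$.*

*(b) If (2.6) or (2.7) holds, then $\int(\hat\theta_n-m)^2d\mu\to0$ in probability.*

No condition is placed on $\mu$ or on the smoothness of $m$, and $q_n$ may grow arbitrarily fast.

### 2.4 Corollary: Value-at-Risk

*Let $0<\tau<1$. In Theorem 2.3, replace $ES_t^2<\infty$ by $E|S_t|<\infty$, and take $\rho(u)=\tau u^++(1-\tau)u^-$. Let $m(z)$ be the conditional $\tau$-quantile, assumed unique for $\mu$-almost every $z$. Then part (a) remains true.*

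**Proof.** The quantile is the unique minimizer of the convex function $R(z,\cdot)$. It lies in $L^1(\mu)$, since $|m(z)|\le E(|S_1|\mid Z_0=z)/\min(\tau,1-\tau)$. Denseness in $L^1(\mu)$ gives (2.2), and the rest of Section 2.1 is unchanged. ♦

## 3 Necessity of the Growth Conditions

In this section the integer $i$ stands for the point $(i,0,\dots,0)\in\mathbb R^r$.

### 3.1 Lemma: Interpolation

*There are constants $C_\Psi$ and $\Gamma_k$, $k\ge1$, depending only on $\Psi$, with the following property. Any values $v_0,\dots,v_k$ are taken at $0,\dots,k$ by a network with $k$ neurons, $\sum|\gamma_{ji}|\le\Gamma_k$ and $\sum|\beta_j|\le C_\Psi\sum|v_i|$.*

**Proof.** Let $d=\Psi(\infty)-\Psi(-\infty)\in(0,2]$. Use the constant $1$ and the neurons $\Psi(w(z_1-i+\frac12))$, $1\le i\le k$. As $w\to\infty$, these neurons converge on $\{0,\dots,k\}$ to $\Psi(-\infty)+d1_{\{z_1\ge i\}}$.

The limits and the constant form a basis. In it, the indicator of each point has coefficients of $\ell^1$-norm at most $4/d$. By continuity of matrix inversion, $C_\Psi=5/d$ works for a large $w$ depending only on $k$ and $\Psi$. ♦

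### 3.2 Lemma: Independent Switches

A *$(p,L)$-switch*, where $pL\le1$, is driven by independent Bernoulli($p$) variables $\eta_s$. It is *on* at time $t$ if $\eta_s=1$ for some $s\in(t-L,t]$. The probability of this lies in $[pL/2,pL]$.

*If $X_t$ is a fixed function of the states at time $t$ of independent $(p_i,L_i)$-switches, then $(X_t)$ is stationary and*

$$\alpha(k)\le2\sum_{i:\,L_i>k}p_iL_i.$$

**Proof.** Recompute $(X_t)_{t\ge k}$ after setting all driving variables with $s\le0$ to zero. The result is independent of $(X_t)_{t\le0}$. It differs from the original with probability at most $\sum_{L_i>k}p_iL_i$. ♦

### 3.3 Theorem: Converse Results

*Let $\Psi$, $q_n$, $\Delta_n$ be as in Theorem 2.3. Let $\bar\alpha(k)>0$ be nonincreasing with limit $0$. Let $\mathcal M(\bar\alpha)$ be the class of stationary processes with $ES_t^2<\infty$ and $\alpha(k)\le\bar\alpha(k)$ for all $k\ge1$.*

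*(a) Suppose that $\Delta_n^2\,\bar\alpha(\lceil n/\Delta_n^2\rceil)\not\to0$. Then there are a process in $\mathcal M(\bar\alpha)$ and $c_*>0$ with the following property. For infinitely many $n$, with probability at least $c_*$, the minimum of $Q_n$ is attained and* **every** *minimizer satisfies $\int(\hat\theta_n-m)^2d\mu\ge c_*$.*

*(b) Suppose that $\bar\alpha(k)=a_0e^{-ck}$, that $q_n\ge\max(n,\Gamma_n)$, and that $\Delta_n\log n/\sqrt n\not\to0$. Then the same conclusion holds for* **some** *minimizer.*

**Proof of (a).** Choose $c\in(0,1/4]$ such that $\Delta_n^2\bar\alpha(\lceil n/\Delta_n^2\rceil)\ge4c$ for infinitely many $n$. For $n_1<n_2<\cdots$ among these, put

$$D_j=\min(\Delta_{n_j},2^{-j}\sqrt{n_j}),\quad L_j=\lceil n_j/D_j^2\rceil,\quad\varepsilon_j=\frac c{D_j^2},\quad\pi_j=\frac c{n_j},\quad B_j=\frac{D_j}{2C_\Psi}.$$

Choose the $n_j$ successively so large that:

- $D_1\ge1$ and $D_j\ge2D_{j-1}$;
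- $q_{n_j}\ge j$ and $q_{n_j}\Delta_{n_j}\ge\Gamma_j$;
- $n_i(\varepsilon_j+\pi_j)\le2^{-j}$ for $i<j$;
- $\varepsilon_j\le\bar\alpha(L_j)/4$.

The last condition holds by the choice of $c$ if $D_j=\Delta_{n_j}$. Otherwise $L_j=4^j$, and it holds once $n_j$ is large.

Give level $j$ a slow $(\varepsilon_j/L_j,L_j)$-switch and a fast $(\pi_j,1)$-switch, all independent. Let $Z_{t-1}$ be the highest level with a switch on at time $t$, or $0$ if there is none. This is finite by the Borel–Cantelli lemma. Put $S_t=B_j$ if $Z_{t-1}=j\ge1$ and the slow switch of level $j$ is off. Put $S_t=0$ otherwise.

We have $ES_t^2\le\sum\pi_jB_j^2<\infty$. Since $\varepsilon_{j+1}\le\varepsilon_j/4$, Lemma 3.2 gives $\alpha(k)\le\bar\alpha(k)$. Moreover,

$$\mu\{j\}\ge\varepsilon_j/4,\qquad m(j)\le2B_j\pi_j/\varepsilon_j\le B_j/2.$$

Consider three independent events concerning the times $1,\dots,n_j$:

- The slow switch of level $j$ stays off. This has probability at least $1-(n_j+L_j)\varepsilon_j/L_j\ge1-2c\ge1/2$.
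- The fast switch of level $j$ is on at least once. This has probability at least $1-e^{-c}$.
- No switch of a higher level is on. This has probability at least $1/2$.

On their intersection, the sample points lie in $\{0,\dots,j\}$. The mean response $v_i$ at a visited point $i$ lies in $[0,B_i]$, where $B_0=0$, and $v_j=B_j$.

Since $C_\Psi\sum_{i\le j}B_i\le D_j\le\Delta_{n_j}$, Lemma 3.1 provides an admissible network interpolating these means. It minimizes $Q_{n_j}$ among all functions. Hence every minimizer takes the value $B_j$ at $j$, and its squared $L^2(\mu)$ error is at least

$$\frac{\varepsilon_j}4\cdot\frac{B_j^2}4=\frac c{64C_\Psi^2}.$$

**Proof of (b).** Take $n_1<n_2<\cdots$ along which $\Delta_n\log n/\sqrt n$ is bounded below by a positive constant. Put

$$K_j=\lfloor n_j^{1/4}\rfloor,\quad L_j=\Big\lceil\frac{\log n_j}{2c}\Big\rceil,\quad p_j=\frac{\log n_j}{32n_j},\quad\varepsilon_j=K_jL_jp_j.$$

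Then $\varepsilon_j=O(n_j^{-3/4}\log^2n_j)$, while $\bar\alpha(L_j)\ge a_0e^{-c}n_j^{-1/2}$. We may therefore assume that

$$\varepsilon_j\le2^{-j-1}\min(1,\bar\alpha(L_j)),\qquad n_i\varepsilon_j\le2^{-j}\ \ (i<j),\qquad L_j\le n_j,\qquad K_1+\dots+K_j\le n_j.$$

Divide the positive integers into consecutive levels of sizes $K_1,K_2,\dots$. Give each point of level $j$ an independent $(p_j,L_j)$-switch. Let $Z_{t-1}$ be the highest point whose switch is on, or $0$ if there is none, and let $S_t=0$. By Lemma 3.2 the process belongs to $\mathcal M(\bar\alpha)$. Each point of level $j$ has mass at least $L_jp_j/4$.

A given switch of level $j$ stays off during $1,\dots,n_j$ with probability at least $(1-p_j)^{2n_j}\ge n_j^{-1/8}$. There are $K_j$ such switches, and they are independent. So, with probability tending to one, some point of level $j$ is unvisited and no higher level is visited.

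By Lemma 3.1, an admissible network equals $\Delta_{n_j}/C_\Psi$ at the first such point and vanishes on the rest of $\{0,\dots,n_j\}$. It has $Q_{n_j}=0$. Its squared error is at least $\Delta_{n_j}^2L_jp_j/(4C_\Psi^2)$, which is bounded away from zero. ♦

### 3.4 Special Cases

Let $\bar\alpha(k)=a_0k^{-a}$ and $\Delta_n=bn^\gamma$ with $a,b,\gamma>0$. If $2\gamma<a(1-2\gamma)$, then (2.6) holds for small $\delta$. Otherwise Theorem 3.3(a) applies. Thus, whatever $q_n\to\infty$ is chosen, the estimate is $L^2$-consistent throughout $\mathcal M(\bar\alpha)$ exactly when

$$\gamma<\frac a{2a+2}.$$

The critical exponent does not depend on $r$. It exceeds the exponent $1/4$ of Theorem 1.2 as soon as $a>1$.

Next let $\bar\alpha(k)=a_0(\log(k+1))^{-a}$. If $\Delta_n^2=o((\log n)^a)$, then (2.6) holds with $\delta=1/2$. If not, Theorem 3.3(a) applies because $\bar\alpha(\lceil n/\Delta_n^2\rceil)\ge\bar\alpha(n)$ for large $n$.

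Finally, the choice $\bar\alpha(k)=\sup_{n\ge k}\Delta_n^{-2}$ shows that no sequence $\Delta_n\to\infty$ gives $L^2$-consistency for all strongly mixing processes. So convergence in measure in Theorem 2.3(a) cannot be strengthened to $L^2$-convergence.

## 4 Some Technical Results

### 4.1 Covariance Inequalities

Let $\alpha=\alpha(\mathcal G,\mathcal H)$. For $B\in\mathcal H$ we have $E|\Pr(B\mid\mathcal G)-\Pr(B)|\le2\alpha$. The coefficient is unchanged if we adjoin to $\mathcal G$ and $\mathcal H$ two auxiliary variables that are independent of each other and of $\mathcal G\vee\mathcal H$.

Let $\phi$ and $\psi$ be finitely valued random vectors in the unit ball of a Hilbert space, measurable with respect to $\mathcal G$ and $\mathcal H$ respectively. Then

$$|E\langle\phi,\psi\rangle-\langle E\phi,E\psi\rangle|\le8\alpha.\tag{4.1}$$

Indeed, the covariance of two $\pm1$-valued variables is at most $4\alpha$ in absolute value. Grothendieck's inequality extends such a bilinear bound from signs to vectors in the unit ball, losing a factor less than $2$. Compare Dehling and Philipp [1982].

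For the next two lemmas, let $Y_1,\dots,Y_\ell$ have a common law $\nu$ on a finite set. Let $\xi_1,\dots,\xi_\ell$ be independent Bernoulli($p$) variables, independent of the $Y_t$. Put $O_t=Y_t$ if $\xi_t=1$, and let $O_t$ be an erasure symbol otherwise. Let $U_t$ be the conditional law of $Y_t$ given $(O_s)_{s<t}$, and put $\bar U_p=\ell^{-1}\sum_tU_t$.

### 4.2 Lemma: An Exponential Inequality

*Let $\hat f$ be a random member of a finite family $\mathcal F$ of $[0,1]$-valued functions, with $(Y,\hat f)$ independent of $\xi$. For $s,p\in(0,1]$,*

$$(1-s/2)\,E\bar U_p\hat f\le E\,\frac1\ell\sum_t\hat f(Y_t)+\frac{\log|\mathcal F|}{sp\ell}.$$

**Proof.** Put $c=1-e^{-s}\ge s(1-s/2)$. On $[0,1]$ we have $e^{-sx}\le1-cx$. Hence, for fixed $f$, the conditional mean of $e^{-s\xi_tf(Y_t)}$ given $O_1,\dots,O_{t-1}$ is at most $e^{-cpU_tf}$. It follows that

$$W_f=\exp\sum_t\big(cpU_tf-s\xi_tf(Y_t)\big)$$

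has mean at most $1$. By Jensen's inequality, $E\log W_{\hat f}\le\log E\sum_fW_f\le\log|\mathcal F|$. Finally, $E\xi_t\hat f(Y_t)=pE\hat f(Y_t)$. ♦

### 4.3 Lemma: Prediction from a Thinned Past

*For $\varepsilon,\delta>0$ there are $\alpha_0>0$ and $N_0$ with the following property, for every $\ell$. Suppose that $\nu$ has at most $N$ atoms, where $N\ge N_0$, and that*

$$\alpha\big(\sigma(Y_s,s\le t),\sigma(Y_s,s>t)\big)\le\alpha_0\quad\text{for all }t.$$

*Then $E\|\bar U_p-\nu\|\le\varepsilon$ for some $p\in[N^{-\delta},1]$.*

Identity (4.2) below is the area theorem of coding theory (Ashikhmin, Kramer and ten Brink [2004]). Choosing an erasure rate by averaging is an idea from the pinning lemma (Montanari [2008]).

**Proof.** Let $u_t^-$, $u_t^+$ and $u_t$ be the $\nu$-densities of the conditional laws of $Y_t$ given the $O_s$ with $s<t$, $s>t$ and $s\ne t$, respectively. Each has pointwise mean $1$. From now on $t$ is uniform on $\{1,\dots,\ell\}$, independent of everything else, and we omit it from the notation. Put

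$$J^\pm(p)=E\log u^\pm(Y),\qquad I(p)=E\log u(Y).$$

These are averages of mutual informations, so they lie in $[0,\log N]$.

With $H$ denoting entropy, let $D(T)=|T|H(\nu)-H((Y_s)_{s\in T})$. Let $F(p)$ be the mean of $D(T)$ for $T=\{s:\xi_s=1\}$. The chain rule, applied in either direction of time, gives $F(p)=\ell pJ^\pm(p)$. So $J^-=J^+=:J$. Differentiating the polynomial $F$ gives

$$F'(p)=\sum_sE\big(D(T\cup\{s\})-D(T\setminus\{s\})\big)=\ell I(p).$$

Therefore

$$G(p):=pJ'(p)=I(p)-J(p)=E\int u\log(u/u^\pm)\,d\nu\ \ge0.\tag{4.2}$$

Choose

$$\eta=\varepsilon^2\delta/80,\qquad A=\exp\big((1+2/\delta)/\eta\big),\qquad\alpha_0=\min\big(\eta/(8A),\varepsilon^2/32\big).$$

*i) A rate at which $J$ is small compared with $\log N$.* Since $\int_{N^{-\delta/2}}^1G(p)\,dp/p\le\log N$, some $p_1\in[N^{-\delta/2},1]$ has $G(p_1)\le2/\delta$. We work at this rate.

We have $E(u^\pm/u)(Y)\le1$, and hence $E\log^+(u/u^\pm)(Y)\le1+2/\delta$. By Markov's inequality, each of the two events $u(Y)>Au^\pm(Y)$ has probability at most $\eta$.

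Put $L=A/\eta$ and $\phi^\pm=\sqrt{u^\pm}\,1_{\{u^\pm>L\}}$. These vectors lie in the unit ball of $L^2(\nu)$, and for each $t$ their pointwise means are at most $L^{-1/2}$. Wherever $AL<u\le A\min(u^-,u^+)$, we have $u\le A\phi^-\phi^+$. Applying (4.1) for each $t$ gives

$$\Pr(u(Y)>AL)\le2\eta+A\,E\langle\phi^-,\phi^+\rangle\le2\eta+A(1/L+8\alpha_0)\le4\eta.$$

Now $u(y)\le1/\nu\{y\}$ and $E\log^+\frac1{N\nu\{Y\}}\le E\frac1{N\nu\{Y\}}\le1$. So, for $N_0$ large enough,

$$J(p_1)\le I(p_1)\le\log(AL)+4\eta\log N+1\le5\eta\log N.$$

*ii) A rate at which $G$ is small.* Integrate (4.2) against $dp/p$ over $[p_1N^{-\delta/2},p_1]$. By i), some $p\in[N^{-\delta},1]$ has $G(p)\le10\eta/\delta$. We work at this rate.

The squared $L^2(\nu)$-distance between square roots of densities is at most their relative entropy. Thus $E\|\sqrt u-\sqrt{u^\pm}\|_2^2\le G(p)$, and consequently

$$E\langle\sqrt{u^-},\sqrt{u^+}\rangle\ge1-2G(p).$$

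For each $t$, the pointwise mean of $\sqrt{u^+}$ is at most $1$. By (4.1), $E\int\sqrt{u^-}\,d\nu\ge1-2G(p)-8\alpha_0$. Hence

$$E\|\sqrt{u^-}-1\|_2^2\le4G(p)+16\alpha_0\le\varepsilon^2.$$

Since $\|U_t-\nu\|\le\|\sqrt{u_t^-}-1\|_2$, the assertion follows. ♦

### 4.4 Theorem: Deviation Bounds under Strong Mixing

*Let $(X_t)$ be stationary and strongly mixing with marginal law $P$. Let $c,\delta>0$, and let $\mathcal P_n$ be measurable partitions with at most $n^c$ cells.*

*(a) Let $\mathcal F_n$ be families of $[0,1]$-valued functions, constant on the cells, with $\log|\mathcal F_n|=O(n^{1-\delta})$. Then $E\max_{f\in\mathcal F_n}(Pf-P_nf)^+\to0$.*

*In (b) and (c), let $1\le g\le n$, and let $A$ be a random member of a finite family $\mathcal A$ of unions of cells. It may depend on the data in any way.*

*(b) We have*

$$E\,P(A)\le4E\,P_n(A)+n^c\alpha(g)+4g\,n^{-1}\log|\mathcal A|.$$

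*(c) There are $\alpha_0>0$ and $n_0$, depending only on $c$ and $\delta$, such that for $n\ge n_0$ and $\alpha(g)\le\alpha_0$,*

$$E\,P(A)\le64\,E\,P_n(A)+80\,\alpha(g)+g\,n^{\delta-1}(1+\log|\mathcal A|).$$

**Proof.** Replace each observation by its cell. All thinning variables are taken independent of each other and of everything else. We use Lemma 4.3 with $N=n^{c+1}$ and exponent $\delta/(2c+2)$, so that $p\ge n^{-\delta/2}$.

**(a)** Add $0$ to $\mathcal F_n$ and let $\hat f$ attain the maximum. Fix $\varepsilon\in(0,1)$, and then fix $g$ with $\alpha(g)\le\alpha_0$. Apply Lemma 4.3, and Lemma 4.2 with $s=\varepsilon$, to each residue class modulo $g$. Averaging over the classes with weights proportional to their sizes gives

$$E(P\hat f-P_n\hat f)\le\frac{3\varepsilon}2+\frac{g\,n^{\delta/2}\log|\mathcal F_n|}{\varepsilon n}.$$

The last term tends to $0$, and $\varepsilon$ is arbitrary.

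**(b)** This is the classical argument (compare Bradley [1983]). In each residue class modulo $g$, take $p=1$. Summing over the cells gives $E\|U_t-P\|\le n^c\alpha(g)$. Apply Lemma 4.2 with $s=1$ and average over the classes.

**(c)** Take $\alpha_0$ from Lemma 4.3 with $\varepsilon=1/128$. Write $\alpha=\alpha(g)$ and $R=\lceil32\log n\rceil$. If $gR>n$, the assertion is trivial for large $n$. Otherwise put $\ell=\lfloor n/(gR)\rfloor\ge n/(2gR)$. Divide the first $gR\ell$ observations into residue classes modulo $g$, and divide each class into $R$ consecutive pieces of length $\ell$.

*i) One piece.* Let $X_1',\dots,X_\ell'$ be a piece. We construct nonrandom sets of cells $B_0\supset B_1\supset\cdots$, where $B_0$ is the whole space. The construction stops as soon as $P(B_k)\le64\alpha+1/\ell$, and the last set is called $B_*$.

Suppose that $b=P(B_k)>64\alpha+1/\ell$. Put $w=\lfloor1/b\rfloor$ and $\ell'=\lfloor\ell/w\rfloor$. Then $wb\ge1/2$ and $w\ell'\ge\ell/2$. Form $\ell'$ consecutive blocks of length $w$. Let $Y_j$ be the first observation of block $j$ that lies in $B_k$, or a dummy symbol if there is none.

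The $Y_j$ have a common law $\nu$. For $C\subset B_k$,

$$\begin{aligned}\nu(C)&=\sum_{i=1}^w\Pr(X_1',\dots,X_{i-1}'\notin B_k,\ X_i'\in C)\\&\ge\sum_{i=1}^w\big((1-(i-1)b)P(C)-\alpha\big)\ \ge\ \frac w2P(C)-w\alpha.\end{aligned}\tag{4.3}$$

Let $\bar U$ be the random measure that Lemma 4.3 provides for $(Y_j)$. Define

$$D_k=\{x\in B_k:\bar U\{x\}<wP\{x\}/4\}.$$

Applying (4.3) with $C=D_k$ gives

$$\frac w4P(D_k)\ge\bar U(D_k)\ge\frac w2P(D_k)-w\alpha-\|\bar U-\nu\|.$$

Hence $E\,P(D_k)\le4\alpha+8b/128\le b/8$. The nonrandom set

$$B_{k+1}=\{x\in B_k:\Pr(x\in D_k)>1/4\}$$

therefore has $P(B_{k+1})\le b/2$. In particular, there are at most $1+\log_2n$ steps.

Put $A_k=A\cap(B_k\setminus B_{k+1})$. By the definition of $D_k$ and Lemma 4.2 with $s=1$,

$$E\,P(A_k\setminus D_k)\le\frac4wE\bar U(A_k)\le\frac{16}\ell\Big(E\sum_{t\le\ell}1_{A_k}(X_t')+n^{\delta/2}\log|\mathcal A|\Big).$$

Let $D=\bigcup_k(D_k\setminus B_{k+1})$. This set depends only on the piece and its thinning variables. It satisfies $\Pr(x\in D)\le1/4$ for every $x\notin B_*$. Since the $A_k$ are disjoint,

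$$E\,P\big(A\setminus(B_*\cup D)\big)\le\frac{16}\ell\Big(E\sum_{t\le\ell}1_A(X_t')+(1+\log_2n)\,n^{\delta/2}\log|\mathcal A|\Big).\tag{4.4}$$

*ii) Majority vote.* Carry out i) for the $R$ pieces of one residue class. By stationarity we may use the same $B_*$ for all of them. We obtain random sets $D^{(1)},\dots,D^{(R)}$. Let $V$ be the set of cells outside $B_*$ that belong to at least $R/2$ of these sets.

Fix $x\notin B_*$. Put $\zeta_i=1_{\{x\in D^{(i)}\}}$ and $\bar\zeta_i=E(\zeta_i\mid\zeta_1,\dots,\zeta_{i-1})$. Then $E\zeta_i\le1/4$, and Section 4.1 gives $E|\bar\zeta_i-E\zeta_i|\le2\alpha$. By the Azuma–Hoeffding and Markov inequalities,

$$\Pr(x\in V)\le\Pr\Big(\sum_i(\zeta_i-\bar\zeta_i)\ge\frac R8\Big)+\Pr\Big(\sum_i|\bar\zeta_i-E\zeta_i|\ge\frac R8\Big)\le e^{-R/32}+16\alpha.$$

Thus $E\,P(V)\le1/n+16\alpha$. Moreover,

$$1_A\le1_{B_*}+1_V+\frac2R\sum_{i=1}^R1_{A\setminus(B_*\cup D^{(i)})}.$$

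Integrate this inequality, use (4.4), and average over the $g$ residue classes. Since $gR\ell\ge n/2$, we obtain

$$E\,P(A)\le64E\,P_n(A)+80\alpha+\frac{2gR+1}n+64gR(1+\log_2n)\,n^{\delta/2-1}\log|\mathcal A|.$$

For large $n$ this implies (c). ♦

### 4.5 Lemma: Brackets for Networks of Arbitrary Width

*Let $2r/(r+1)<\kappa<2$. There is a constant $C_1=C_1(r,\kappa)$ such that, for every probability measure $\mu$ on $\mathbb R^r$ and every $n\ge2$, some Borel partition with at most $n^{C_1}$ cells has the following property.*

*For $0<\lambda\le\Delta\le n^2\lambda$, there are at most $\exp(C_1(\Delta/\lambda)^\kappa\log n)$ pairs $(f^-,f^+)$ of functions constant on the cells, such that each $\theta\in\bigcup_qANN(\Psi,q,\Delta)$ has a pair with*

$$f^-\le\theta\le f^+\ \text{ on }\mathbb R^r,\qquad\mu(f^+-f^->\lambda)\le n^{-3}.$$

Part i) of the proof is the discrepancy method used for networks by Ma, Siegel and Xu [2022]. Part ii) is the standard construction of cuttings from ε-nets.

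**Proof.** Half-spaces may be open or closed, and they include $\emptyset$ and $\mathbb R^r$.

*i) Reduction to few half-spaces.* The monotone function $\Psi$ is a uniform limit of step functions whose constant term and jumps total at most $3$ in absolute value. So $\theta$ is uniformly within $\lambda/4$ of a function $3\Delta(h_1-h_2)$, where each $h_i$ is an average of finitely many indicators of half-spaces. Repetitions are allowed.

We use a theorem of Matoušek, Welzl and Wernisch [1993]. Suppose that a set system on a finite ground set induces $O(j^r)$ subsets on any $j$ elements. Then there is a subset of size $O(\varepsilon^{-2r/(r+1)})$, up to a power of $\log(1/\varepsilon)$, on which the relative frequency of every set is correct to within $\varepsilon$.

Take the half-spaces of $h_i$ as ground set, with the sets $\{H:z\in H\}$, $z\in\mathbb R^r$. The hypothesis holds because $j$ hyperplanes divide $\mathbb R^r$ into $O(j^r)$ faces. With $\varepsilon=\lambda/(24\Delta)$, we find that $\theta$ is uniformly within $\lambda/2$ of a function $3\Delta(h_1'-h_2')$. Here each $h_i'$ averages at most $C(\Delta/\lambda)^\kappa\le Cn^4$ indicators.

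*ii) Brackets for half-spaces.* Write $H_v=\{z:v\cdot\tilde z>0\}$. For $v_1,\dots,v_k\in\mathbb R^{r+1}$ with $k\le r+1$, put

$$H^+=\bigcup_iH_{v_i},\qquad H^-=H^+\setminus\bigcup_iH_{-v_i}.$$

If $v$ is a combination of the $v_i$ with positive coefficients, then $H^-\subset H_v\subset H^+$.

The sets $H^+\setminus H^-$ form a class whose VC dimension is bounded in terms of $r$. Put $\varepsilon'=n^{-7}/(2C)$. By the ε-net theorem (Vapnik and Chervonenkis [1971]; Haussler and Welzl [1987]), some set $T$ of $O(\varepsilon'^{-2})$ points meets every member of this class whose $\mu$-measure exceeds $\varepsilon'$.

The hyperplanes $\{v:v\cdot\tilde z=0\}$, $z\in T$, together with the coordinate hyperplanes, divide $\mathbb R^{r+1}$ into closed pointed cones. These have at most $2(|T|+r+1)^r$ extreme rays in all. By Carathéodory's theorem, each $v$ is a positive combination of at most $r+1$ extreme rays $v_i$ of one cone.

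For $z\in T$, the numbers $v_i\cdot\tilde z$ cannot take both strict signs. So $H^+\setminus H^-$ misses $T$ and has measure at most $\varepsilon'$. Closed half-spaces are handled by taking complements.

The number of these brackets is polynomial in $n$. They are unions of cells of the partition generated by the signs of $v\cdot\tilde z$, where $v$ runs through the extreme rays. This partition also has polynomial size.

*iii) Combination.* In $3\Delta(h_1'-h_2')$, replace each half-space by the appropriate side of its bracket, and then subtract or add $\lambda/2$. This gives $f^-\le\theta\le f^+$. We have $f^+-f^-=\lambda$ outside a set of measure at most $2Cn^4\varepsilon'=n^{-3}$.

Each pair is specified by two lists of at most $C(\Delta/\lambda)^\kappa$ half-space brackets. This gives the stated count. ♦

## Conclusion

For the least squares network, $L^2$-consistency under finite variance is governed by the size of the output weights and the mixing rate. The width needs no upper bound. We have found the exact width-free condition for geometric rates, the exact condition for logarithmic rates, and the critical exponent for polynomial rates.

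For a general rate, a factor $n^\delta$ remains between the arguments of the mixing coefficient in the sufficient and the necessary condition. We have not determined whether it can be removed. We also make no claim about rates of convergence.
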